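\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem,float,algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Lag}{\mathrm{Lag}}
\newcommand{\Oh}{\widehat{O}}
\newcommand{\eps}{\varepsilon}

\title[Multi-to one-dimensional problems without nestedness]{Multi-to one-dimensional variational problems in almost-linear time, without nestedness}
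\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cournot--Nash and hedonic equilibria in which multi-dimensional agents choose from a one-dimensional family of outcomes are governed by optimal transport between unequal dimensions. The fast solvers known for these problems need the solution to be nested. We show that this hypothesis can be dropped. Suppose that the cost is a polynomial of bounded degree in the outcome or, more generally, that the difference between the costs of two agents has a bounded number of monotone pieces. Then, for $n$ types of agents of any dimension and $N$ outcomes, the optimal transport problem, the problem with a convex congestion term and the hedonic pricing problem can all be solved deterministically in time $(n+N)^{1+o(1)}$, up to powers of the number of digits required. For integer data the solutions are exact. Costs that are merely $C^\infty$ in the outcome admit the same bound at any inverse polynomial accuracy. For a continuous distribution of agents, prices that clear the market up to total error $\eps$ are computed from samples in time $(N/\eps^2)^{1+o(1)}$, and this exponent is optimal. The proofs rest on a network of nearly linear size whose path lengths approximate all $nN$ reduced costs within a factor of two.
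\end{abstract}

\maketitle

\section{Introduction}

In many equilibrium models a given population $\mu$ of agents spreads itself over a set $Y$ of outcomes, and the resulting distribution $\nu$ of outcomes solves
\begin{equation}\label{eq:var}
\min_{\nu\in\mathcal P(Y)}\{\W_c(\mu,\nu)+\F(\nu)\},
\end{equation}
where $\W_c$ is the optimal transport cost for a cost function $c$. When $\F$ is a convex congestion term, minimizers are \emph{Cournot--Nash equilibria} \cite{BC}. When $\F$ is the transport cost to a second population, they are \emph{hedonic equilibria} \cite{CMN,Ek}. When $\F$ forces $\nu$ to equal a given measure, we recover optimal transport itself. Agents usually differ in many respects, while outcomes are often ranked by a single parameter such as quality. One would like to know whether this one-dimensional structure makes \eqref{eq:var} easy to solve.

Positive answers have so far relied on \emph{nestedness}. This is a joint condition on $c$, $\mu$ and $\nu$, due to Chiappori, McCann and Pass \cite{CMP}, under which the optimal map is found by splitting $\mu$ along level sets, one outcome at a time. Nenna and Pass \cite{NP} gave conditions for minimizers of \eqref{eq:var} to be nested, and Abdul Halim and Pass \cite{AP} adapted the notion to a set of $N$ outcomes. Building on both works, Abdul Halim, Omarov and Pass \cite{AOP} reduced nested congestion and hedonic problems to sweeps through $N$ scalar equations, and observed running times nearly linear in $N$. Nestedness is fragile, however. It depends on the unknown $\nu$, and one of the examples in \cite{AOP} loses it with only three outcomes. When it fails, the equation for the prices is in general nonlocal \cite{MP,CH}, and every outcome may compete for agents with every other (Example~\ref{ex:dense}).

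One then falls back on general methods. Newton and continuation methods \cite{KMT,CNOP} work with $N\times N$ matrices that may be full, and stochastic gradient methods \cite{GCPB} spend time $N$ on each sampled agent. For $n$ types of agents, optimal transport is a flow problem with $nN$ arcs, which can be solved in time $(nN)^{1+o(1)}$ \cite{CKLPPS,BCKLPPSS}. Geometric data structures, where available, bring this down to about $n^{3/2}$ for unit masses and $n=N$ \cite{SA}; see also \cite{AFPVX}. Linear time is classical for Monge cost matrices \cite{BKR}, which describe agents ranked by a single index. We know of no earlier almost-linear bound that covers agents of arbitrary dimension without nestedness.

We prove that such a bound holds under a mild condition on the cost alone: the difference between the costs of any two agents should have a bounded number of monotone pieces as a function of the outcome. This is true of every cost that is a polynomial of bounded degree in the outcome, whatever its dependence on the agent, and of all the examples in \cite{AOP}. For an arbitrary population with $n$ types, we solve the congestion, optimal transport and hedonic problems to accuracy $\eps$ in time $(n+N)^{1+o(1)}\log^{O(1)}(1/\eps)$ for polynomially bounded data, and exactly for integer data (Theorems~\ref{thm:cong} and~\ref{thm:hed}, Corollaries~\ref{cor:ot} and~\ref{cor:exact}). Costs that are only smooth in the outcome are handled by approximation (Corollary~\ref{cor:smooth}). For a continuous population, we solve the semi-discrete equilibrium equations of \cite{AOP} up to total error $\eps$ in time $(N/\eps^2)^{1+o(1)}$ (Theorem~\ref{thm:semi}, Corollaries~\ref{cor:entropy} and~\ref{cor:hedsemi}). The dimension of the agents plays no role in these exponents, a computational counterpart of the statistical principle of \cite{HSM}.

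The proof has two steps. First, for any dual potential, we represent all $nN$ reduced costs, up to a factor of two, as path lengths in a network of nearly linear size. The network is obtained by recording and rounding the increments that occur when a lower envelope is computed by divide and conquer, as in \cite{At,ShA}. Second, solving a flow problem on this network halves the duality gap. Repeated correction of potentials is the idea behind scaling \cite{Ga} and behind the boosting of approximate shortest paths and transshipments \cite{KS,Zu}. Sparse networks have also been used before in place of a cost matrix \cite{ABGV,CCCK}. Here it is essential to compress the reduced costs, which change in every round, since a constant factor approximation of them suffices for an exact answer.

The flow problems are solved by the algorithm of \cite{BCKLPPSS}. Some such input is unavoidable, because every minimum-cost flow problem is a multi-to one-dimensional transport problem (Proposition~\ref{prop:hard}). Our bounds are asymptotic, and we report no experiments. For a continuous population we use only samples, which forces a polynomial dependence on $1/\eps$, whereas the solvers of \cite{AOP} integrate over the cells and can reach high accuracy in the nested case.

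Section~\ref{sec:ot} recalls the transport problem, introduces the condition on the cost and constructs the network. Section~\ref{sec:cong} treats congestion and optimal transport, first for finite and then for continuous populations, and shows that the bounds are sharp. Section~\ref{sec:hed} treats hedonic pricing. Pseudocode is given in the appendix.

\section{Optimal transport without nestedness}\label{sec:ot}

\subsection{Optimal transport}
Let $X\subset\R^d$ be a Borel set of agents, let $Y=\{y_1,\dots,y_N\}$ with $N\ge2$ be a list of outcomes, and let $c:X\times Y\to[-C,C]$ be Borel. Unless we say otherwise, $y_1<\dots<y_N$ are real numbers. We identify $\nu\in\mathcal P(Y)$ with the vector of its masses $\nu_i$. For $\mu\in\mathcal P(X)$,
\[
\W_c(\mu,\nu)=\min_{\gamma\in\Gamma(\mu,\nu)}\int c\,d\gamma,
\]
where $\Gamma(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$. A pair $(u,v)\in L^1(\mu)\times\R^N$ is \emph{feasible} if the \emph{reduced cost} $c(x,y_i)-u(x)-v_i$ is nonnegative for $\mu$-almost every $x$ and all $i$. In that case $\int u\,d\mu+v\cdot\nu\le\W_c(\mu,\nu)$. The agents who choose $y_i$ when faced with $v$ form the \emph{Laguerre cell}
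\[
\Lag_i(v)=\{x\in X: c(x,y_i)-v_i\le c(x,y_j)-v_j\text{ for all }j\}.
\]

To recall nestedness, choose levels $t_i$ such that the sets $\{x: c(x,y_{i+1})-c(x,y_i)\ge t_i\}$ have $\mu$-mass $\nu_1+\dots+\nu_i$. The problem is discretely nested if these sets increase with $i$, in a strict sense specified in \cite{AP,AOP}. An optimal potential is then given by $v_{i+1}-v_i=t_i$, and only consecutive cells are adjacent. The opposite extreme occurs for very simple data.

\begin{exm}\label{ex:dense}
Let $\mu$ be uniform on the unit ball of $\R^4$, let
\begin{equation}\label{eq:quartic}
c(x,y)=x_1y+x_2y^2+x_3y^3+x_4y^4,
\end{equation}
and put $\nu_i=\mu(\Lag_i(0))$, so that $v=0$ is optimal. Given $i\ne j$, there is an $x$ in the open ball for which $c(x,y)$ is, up to an additive constant, a positive multiple of $(y-y_i)^2(y-y_j)^2$. Near this $x$ only the cells $i$ and $j$ are present, and they are separated by a hyperplane. Thus every two cells share a facet, and the Jacobian of $v\mapsto(\mu(\Lag_i(v)))_i$ at the solution has no zero entry.
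\end{exm}

\subsection{A condition on the cost}
An \emph{interval} of $Y$ is a set of consecutive outcomes. It is stored by its first and last indices.

\begin{defn}\label{def:type}
The cost $c$ has \emph{type $(s,q)$} if $Y$ is partitioned into at most $q$ intervals, called \emph{blocks}, with the following property. For all $x,x'\in X$, each block can be partitioned into at most $s$ intervals on each of which $c(x,\cdot)-c(x',\cdot)$ is nonincreasing or nondecreasing. We assume that the blocks are given, and that the partition of a block for a given pair $x,x'$ can be found in time $O_s(\log N)$.
\end{defn}

The main case is that of a single block, and we may always take $q\le N$. The superlevel sets in the definition of nestedness come from ranking the agents by $c(x,y_{i+1})-c(x,y_i)$. Type $(1,1)$ means that this ranking does not depend on $i$. Type $(s,1)$ lets any two agents trade places a bounded number of times. Adding to $c$ a function of $x$ alone, or of $y$ alone, does not change the type.

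We count as one unit of time an arithmetic operation, a comparison, an evaluation of a cost or congestion function, or the drawing of a sample.

\begin{exm}\label{ex:curve}
Let $c(x,y)=-x_1y-x_2F(y)$, with $F$ convex or concave. Each difference $c(x,\cdot)-c(x',\cdot)$ is convex or concave, and its turning point is found by bisection. So $c$ has type $(2,1)$. This covers the quadratic cost on all the curves used in \cite{AOP}, including the instances reported there as not nested.
\end{exm}

\begin{exm}\label{ex:poly}
If $c(x,\cdot)$ is a polynomial of degree at most $r$ for every $x$, then $c$ has type $(2^r,1)$. Indeed, let $P$ be a polynomial of degree at most $r$; its coefficients can be recovered by interpolation. The derivative $P^{(r)}$ is constant. If $P^{(j)}$ is monotone on the convex hull of an interval $I$, one bisection splits $I$ into at most two intervals on whose convex hulls $P^{(j)}$ does not change sign. On these hulls $P^{(j-1)}$ is monotone. Repeat this for $j=r,\dots,1$.

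In particular, the cost $|x-z(y)|^2$ has type $(2^r,1)$ for any polynomial curve $z$ of degree $r$ in any $\R^d$.
\end{exm}

\begin{lem}\label{lem:smooth}
Suppose that $Y\subset[0,1]$ and that each $c(x,\cdot)$ is a $C^r$ function on $[0,1]$ with $|\partial_y^rc|\le C$. For $0<\eta\le C$ there is a cost $\tilde c$ of type $(2^r,\lceil(C/\eta)^{1/r}\rceil)$ with $|c-\tilde c|\le\eta$. Each value of $\tilde c$ is computed from $r$ values of $c$ on $X\times[0,1]$.
\end{lem}

\begin{proof}
Divide $[0,1]$ into $q=\lceil(C/\eta)^{1/r}\rceil$ equal parts. On each part, let $\tilde c(x,\cdot)$ be the polynomial of degree less than $r$ that interpolates $c(x,\cdot)$ at $r$ equally spaced nodes. The error is at most $Cq^{-r}/r!\le\eta$, and Example~\ref{ex:poly} applies to each part.
\end{proof}

\subsection{A sparse network for the reduced costs}
Let $\rho:\R\to\Z$ be the odd function with $\rho(t)=0$ for $0\le t<1$ and $\rho(t)=2^j$ for $2^j\le t<2^{j+1}$, $j\ge0$. It is nondecreasing, it takes $O(\log K)$ values on $[-2K,2K]$ when $K\ge2$, and
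\begin{equation}\label{eq:rho}
0\le\rho(t)\le t\le2\rho(t)+1\qquad\text{for }t\ge0.
\end{equation}
The next theorem is our substitute for nestedness. The additive error in it will be made negligible by a change of the unit of cost.

\begin{thm}\label{thm:net}
Let $c$ have type $(s,q)$, and let $x_1,\dots,x_n\in X$ and $u\in\R^n$. Put
\[
g_a=c(x_a,\cdot)-u_a,\qquad E=\min_{1\le a\le n}g_a,\qquad h=\lceil\log_2n\rceil,
\]
and let $K\ge2$ be a bound for all the $|g_a|$. In time $O_s(qn\log^{O(1)}(nNK))$ one can construct a partition $\I$ of the blocks into intervals and an acyclic directed graph with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The graph has $O_s(qn\log^3(2n)\log K)$ vertices and arcs, the arcs have integer lengths in $[0,2K]$, and every path has at most $h+1$ arcs.
\item Each $a\in\{1,\dots,n\}$ is a vertex without incoming arcs, and each $I\in\I$ is a vertex without outgoing arcs. There is exactly one path from $a$ to $I$, and its length $\ell(a,I)$ satisfies
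\begin{equation}\label{eq:net}
\ell(a,I)\le g_a(y)-E(y)\le2\ell(a,I)+h\qquad\text{for all }y\in I.
\end{equation}
\item Each $I\in\I$ comes with an index $a$ such that $E=g_a$ on $I$.
\end{enumerate}
\end{thm}

\begin{proof}
It suffices to treat one block, which we call $Y$. The graphs of the different blocks are then glued along the vertices $1,\dots,n$.

Split $\{1,\dots,n\}$ repeatedly into halves. This gives a binary tree of height $h$ whose nodes are sets of agents and whose leaves are singletons. For a node $S$, let $E_S=\min_{a\in S}g_a$, and let $a_S(y)$ be the smallest index attaining this minimum at $y$.

We first claim that $a_S$ has $O_s(|S|\log(2n))$ maximal intervals of constancy. Fix $a<b$ in $S$. On an interval where $g_a-g_b$ is monotone, the inequality $g_a\le g_b$ holds on an initial or a final segment. So $Y$ splits into at most $2s$ intervals on each of which this inequality is either always true or always false. It is true where $a_S=a$ and false where $a_S=b$. Hence the sequence of successive values of $a_S$, in which neighbouring terms are distinct, has no alternating subsequence of length $2s+1$. It is a Davenport--Schinzel sequence of order $2s-1$ on $|S|$ symbols. Such a sequence has length $O_s(|S|\log^*(2|S|))$ by \cite{Sz} (see also \cite{ShA}), which proves the claim.

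Now let $S$ have children $S'$ and $S''$, and put $\Delta=E_{S'}-E_{S''}$. We define a partition $\Q_S$ of $Y$ in three stages. First cut $Y$ wherever $a_{S'}$ or $a_{S''}$ changes. On each resulting interval $\Delta=g_a-g_b$ for a fixed pair $a,b$, so we can cut it into at most $s$ intervals on which $\Delta$ is monotone. Finally cut wherever $\rho(\Delta)$ or $\operatorname{sign}\Delta$ changes. Each monotone piece receives $O(\log K)$ such cuts, which are found by bisection. By the claim,
\[
|\Q_S|=O_s(|S|\log(2n)\log K).
\]
Write $t_\pm=\max\{\pm t,0\}$. On each interval of $\Q_S$ the three functions
\[
a_S,\qquad \rho(E_{S'}-E_S)=\rho(\Delta)_+,\qquad \rho(E_{S''}-E_S)=\rho(\Delta)_-
\]
are constant. Merging neighbours with the same value of $a_S$ gives the maximal intervals of constancy of $a_S$, so the construction can proceed up the tree.

For a leaf $S$, let $\I_S=\{Y\}$. For any other node, let $\I_S$ be the common refinement of $\Q_S$, $\I_{S'}$ and $\I_{S''}$. Its cuts are those of the partitions $\Q_T$ for the internal nodes $T\subseteq S$. Nodes of equal depth are disjoint, so $|\I_S|=O_s(|S|\log^2(2n)\log K)$. For the same reason,
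\[
\sum_S|\I_S|=O_s(n\log^3(2n)\log K).
\]

The vertices of the graph are the agents and the pairs $(S,I)$ with $I\in\I_S$. Agent $a$ is joined to $(\{a\},Y)$ by an arc of length zero. If $S'$ is either child of $S$, and $I\in\I_S$ is contained in $I'\in\I_{S'}$, we draw an arc from $(S',I')$ to $(S,I)$. Its length is the constant value of $\rho(E_{S'}-E_S)$ on $I$. We let $\I$ be the partition at the root and identify its intervals with the corresponding vertices. Every vertex has at most two incoming arcs, so (a) and (c) hold. The running time follows because ordered partitions are merged in linear time.

To prove (b), let $\{a\}=S_0\subset S_1\subset\dots\subset S_k$, with $k\le h$, be the branch from $a$ to the root. The partitions become finer along it, so $I\in\I$ lies in exactly one interval $I_j$ of each $\I_{S_j}$. The only path from $a$ to $I$ is the one through the vertices $(S_j,I_j)$. For any $y\in I$,
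\[
\ell(a,I)=\sum_{j=1}^k\rho\big(E_{S_{j-1}}(y)-E_{S_j}(y)\big),\qquad g_a(y)-E(y)=\sum_{j=1}^k\big(E_{S_{j-1}}(y)-E_{S_j}(y)\big).
\]
All the increments are nonnegative, and \eqref{eq:net} follows by applying \eqref{eq:rho} to each of them.
\end{proof}

\subsection{Minimum-cost flows}
We use the following deterministic form of the theorem of \cite{CKLPPS}.

\begin{thm}[{\cite[Theorem 1.1]{BCKLPPSS}}]\label{thm:flow}
Consider a feasible flow problem on a directed graph with $m$ arcs. Suppose that the demands and capacities are integers bounded in absolute value by $U\ge2$, and the costs are integers bounded in absolute value by $K\ge2$. Then an integral minimum-cost flow can be computed deterministically in time $m^{1+o(1)}\log U\log K$.
\end{thm}

We also need the dual variables, which are recovered in a standard way.

\begin{lem}\label{lem:dual}
Consider a feasible flow problem on an acyclic graph with $V$ vertices. Suppose that the supplies and demands are integers with total supply $M$, the capacities $\kappa_e$ lie in $\{1,\dots,M\}\cup\{\infty\}$, and the lengths $\ell_e$ are integers in $[-2K,2K]$. Two applications of Theorem~\ref{thm:flow} give an integral optimal flow $\phi$ and an integer function $p$ on the vertices, of oscillation at most $2KV$, such that for every arc $e$ from $\alpha$ to $\beta$,
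\begin{equation}\label{eq:cs}
p_\alpha-p_\beta\le\ell_e\ \text{ if }\phi_e<\kappa_e,\qquad p_\alpha-p_\beta\ge\ell_e\ \text{ if }\phi_e>0.
\end{equation}
\end{lem}

\begin{proof}
No arc can carry more than $M$, so we replace infinite capacities by $M+1$ and compute $\phi$. The residual graph contains $e$, with length $\ell_e$, if $\phi_e<\kappa_e$. It contains the reverse of $e$, with length $-\ell_e$, if $\phi_e>0$. By optimality it has no negative cycle. Join a new vertex $o$ to all the others by arcs of length zero, and let $-p$ be the distance from $o$. Then $0\le p\le2KV$ and \eqref{eq:cs} holds.

To compute $p$, send one unit from $o$ to every other vertex of this graph at minimum cost, with all capacities equal to $V$. A tree of shortest paths gives a feasible flow that uses only arcs whose length equals the increase of the distance along them. Hence every optimal flow uses only such arcs. Every vertex can be reached from $o$ through the arcs used, and a search along them gives the distances.
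\end{proof}

In our networks every path has $O(\log(2n))$ arcs. By repeatedly following a path of positive flow and subtracting its smallest value, we can therefore write $\phi$, in time $O(m\log(2n))$, as a sum of at most $m$ paths with integer weights.

\section{Internal energy}\label{sec:cong}

In this section
\begin{equation}\label{eq:F}
\F(\nu)=\sum_{i=1}^Nf_i(\nu_i),\qquad f_i:[0,1]\to[-C,C]\text{ convex}.
\end{equation}
This includes the entropy $f_i(t)=t\log t$ and allows a potential term. We also consider a \emph{prescribed marginal}, that is, $\F=0$ at a given $\bar\nu\in\mathcal P(Y)$ and $\F=+\infty$ elsewhere. Put
\[
\F_*(v)=\inf_{\nu\in\mathcal P(Y)}\{\F(\nu)+v\cdot\nu\}.
\]
For any feasible pair, $\int u\,d\mu+\F_*(v)$ is a lower bound for the value of \eqref{eq:var}.

\begin{defn}
An \emph{$\eps$-solution} of \eqref{eq:var} consists of $\nu\in\mathcal P(Y)$, $\gamma\in\Gamma(\mu,\nu)$ and a feasible pair $(u,v)$ such that
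\[
\int c\,d\gamma+\F(\nu)\le\int u\,d\mu+\F_*(v)+\eps.
\]
\end{defn}

Equivalently, the two nonnegative quantities
\begin{equation}\label{eq:gaps}
\int(c-u-v)\,d\gamma\qquad\text{and}\qquad\F(\nu)+v\cdot\nu-\F_*(v)
\end{equation}
have sum at most $\eps$. Thus $\nu$ is within $\eps$ of the optimal value, and $(u,v)$ certifies this.

\subsection{The algorithm for a finite population}
A \emph{finite population with $n$ types} is a measure $\mu=\frac1M\sum_{a=1}^nM_a\delta_{x_a}$, where the $M_a$ are positive integers with sum $M$. Plans and potentials are indexed by $a$, so the $x_a$ need not be distinct, and a plan is stored as the list of its nonzero entries. For $0<\eps\le C$ put
\[
L=\log(2MNC/\eps).
\]
We write $\Oh(P)$ for $P^{1+o(1)}L^{O(1)}$. Precisely, this is a quantity that is $O_{s,\delta}(P^{1+\delta}L^{\beta})$ for every $\delta>0$, where $\beta$ is an absolute constant.

We begin with a game of $M$ players. Write $c_{ai}=c(x_a,y_i)$, and for each $i$ let $\sigma_i(1)\le\dots\le\sigma_i(M)$ be marginal congestion costs, each of which can be evaluated in constant time. An \emph{assignment} is a matrix $\pi$ of nonnegative integers with $\sum_i\pi_{ai}=M_a$. It places $k_i=\sum_a\pi_{ai}$ players at $y_i$, and its cost is
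\[
J(\pi)=\sum_{a,i}\pi_{ai}c_{ai}+\sum_i\sum_{k\le k_i}\sigma_i(k).
\]
Let $J^*$ be the minimum of $J$. For $u\in\R^n$ define
\begin{equation}\label{eq:defs}
v_i=\min_a(c_{ai}-u_a),\qquad R_{ai}=c_{ai}-u_a-v_i\ge0,\qquad w_{ik}=\sigma_i(k)+v_i,
\end{equation}
and
\[
D(u)=\sum_aM_au_a-\sum_{i=1}^N\sum_{k=1}^M(w_{ik})_-.
\]
Substituting $c_{ai}=R_{ai}+u_a+v_i$ into $J$ gives, for every assignment,
\begin{equation}\label{eq:identity}
J(\pi)-D(u)=\sum_{a,i}\pi_{ai}R_{ai}+\sum_i\Big(\sum_{k\le k_i}(w_{ik})_++\sum_{k>k_i}(w_{ik})_-\Big).
\end{equation}
In particular $D(u)\le J^*$.

One \emph{round} of the algorithm takes $u\in\Z^n$ and does the following.
\begin{enumerate}[label=\arabic*.]
\item Build the graph of Theorem~\ref{thm:net}, and read off $v_i=E(y_i)$. For each $i$, add a vertex $y_i$ and an arc of length zero to it from the interval of $\I$ containing $y_i$. All arcs so far have infinite capacity.
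\item Add a sink $z$, and put $\tilde w_{ik}=\rho(w_{ik})$. For each $i$ and each value $t$ taken by the nondecreasing sequence $(\tilde w_{ik})_k$, add an arc from $y_i$ to $z$ of length $t$ and capacity $\#\{k:\tilde w_{ik}=t\}$. These capacities are found by bisection.
\item Give each agent $a$ the supply $M_a$, and give $z$ the demand $M$. This problem is feasible. Apply Lemma~\ref{lem:dual}, normalize $p_z=0$, and decompose the flow into paths. Return the assignment $\pi$ defined by these paths and the vector $u'_a=u_a+p_a$.
\end{enumerate}

\begin{lem}\label{lem:round}
With $B=M(h+N)$, the output of a round satisfies
\begin{equation}\label{eq:key}
J(\pi)-D(u)\le2\big(D(u')-D(u)\big)+B.
\end{equation}
\end{lem}

\begin{proof}
Let $\ell_{ai}$ be the length of the path from $a$ to $y_i$, and let $\lambda_i=p_{y_i}$. Set
\[
\tilde J=\sum_{a,i}\pi_{ai}\ell_{ai}+\sum_i\Big(\sum_{k\le k_i}(\tilde w_{ik})_++\sum_{k>k_i}(\tilde w_{ik})_-\Big).
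\]
By \eqref{eq:identity}, \eqref{eq:net} and \eqref{eq:rho}, we have $J(\pi)-D(u)\le2\tilde J+Mh+NM$. It remains to prove that $D(u')-D(u)\ge\tilde J$.

Summing \eqref{eq:cs} along the path from $a$ to $y_i$ gives
\begin{equation}\label{eq:path}
p_a-\lambda_i\le\ell_{ai},\qquad\text{with equality if }\pi_{ai}>0.
\end{equation}
Also by \eqref{eq:cs}, the arcs from $y_i$ to $z$ of length less than $\lambda_i$ are full, and those of length greater than $\lambda_i$ are empty. The arcs from $y_i$ to $z$ carry $k_i$ units in total, and $\tilde w_{ik}$ is nondecreasing in $k$. Hence
\begin{equation}\label{eq:threshold}
\tilde w_{ik}\le\lambda_i\ \text{ for }k\le k_i,\qquad\tilde w_{ik}\ge\lambda_i\ \text{ for }k>k_i.
\end{equation}

Let $v'$ be obtained from $u'$ as in \eqref{eq:defs}. Since $\ell_{ai}\le R_{ai}$, inequality \eqref{eq:path} gives $v_i'=v_i+\min_a(R_{ai}-p_a)\ge v_i-\lambda_i$. The case of equality in \eqref{eq:path} gives $\sum_aM_ap_a=\sum_{a,i}\pi_{ai}\ell_{ai}+\sum_ik_i\lambda_i$. Therefore
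\[
D(u')-D(u)\ge\sum_{a,i}\pi_{ai}\ell_{ai}+\sum_{i,k}\Big(\lambda_i\mathbf 1_{\{k\le k_i\}}+(w_{ik})_--(w_{ik}-\lambda_i)_-\Big).
\]
Consider one term of the last sum, and drop the indices. Note that $\tilde w$ lies between $0$ and $w$. If $k\le k_i$, then by \eqref{eq:threshold} the term is
\[
\min\{\lambda,w\}+w_-\ge\min\{\tilde w,w\}+w_-=\tilde w_+.
\]
If $k>k_i$, then by \eqref{eq:threshold} it is
\[
w_--(w-\lambda)_-\ge w_--(w-\tilde w)_-=\tilde w_-.
\]
Summing these bounds gives $D(u')-D(u)\ge\tilde J$.
\end{proof}

Inequality \eqref{eq:key} says that a round closes half of the duality gap, apart from the rounding error $B$. We now iterate it.

\begin{prop}\label{prop:game}
Let $c$ have type $(s,q)$, and suppose that $|\sigma_i(k)|\le2MC$. In time $\Oh(qn+N)$ one can compute an assignment $\pi$ and vectors $u,v$, related by \eqref{eq:defs}, such that $J(\pi)-D(u)\le M\eps/2$.
\end{prop}

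\begin{proof}
Multiply $c$, $\sigma$, $C$ and $\eps$ by a common factor so that $\eps=6(h+N)$. This leaves $L$ unchanged. Now $M\eps/2=3B$ and $\log C=O(L)$.

Start from $u^0=0$, and let round $t$ turn $u^t$ into $(\pi^t,u^{t+1})$. Put $G_t=J^*-D(u^t)\ge0$. By \eqref{eq:identity}, $G_0\le2MC+NM(2M+1)C$. Since $J^*\le J(\pi^t)$, inequality \eqref{eq:key} gives $G_t\le2(G_t-G_{t+1})+B$, that is,
\[
G_{t+1}-B\le\tfrac12(G_t-B).
\]
So $G_T\le2B$ for an explicit $T=O(L)$. Applying \eqref{eq:key} once more,
\[
J(\pi^T)-D(u^{T+1})\le D(u^{T+1})-D(u^T)+B\le G_T+B\le3B.
\]
We return $\pi^T$, $u^{T+1}$ and the corresponding $v$, which is given by Theorem~\ref{thm:net}(c).

It remains to control the size of the numbers. Suppose that $K_t\ge2MC$ bounds all the $|c_{ai}-u^t_a|$; we may take $K_0=2MC$. Then all lengths in round $t$ lie in $[-2K_t,2K_t]$, and the network has at most
\[
V_t=O_s\big((qn\log^3(2n)+N)\log K_t\big)
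\]
vertices and arcs. By Lemma~\ref{lem:dual} we may take $K_{t+1}=(1+2V_t)K_t$. Thus $\log K_{t+1}\le\log K_t+\log\log K_t+O_s(L)$, and by induction $\log K_t=O_s(L^2)$ for $t\le T+1$. Each of the $O(L)$ networks therefore has $O_s((qn+N)L^{O(1)})$ arcs, and Theorems~\ref{thm:net} and~\ref{thm:flow} give the running time.
\end{proof}

We can now prove the main result on congestion.

\begin{thm}\label{thm:cong}
Let $c$ have type $(s,q)$, let $\mu$ be a finite population with $n$ types, and let $\F$ be as in \eqref{eq:F}. An $\eps$-solution of \eqref{eq:var} can be computed deterministically in time $\Oh(qn+N)$.
\end{thm}

\begin{proof}
Multiply $M$ and the $M_a$ by a common integer so that $M\ge512N^3C^2/\eps^2$. This changes $L$ by at most a constant factor. Apply Proposition~\ref{prop:game} with
\[
\sigma_i(k)=M\big(f_i(k/M)-f_i((k-1)/M)\big),
\]
and put $\gamma=\pi/M$ and $\nu_i=k_i/M$. The pair $(u,v)$ is feasible, and
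\[
\frac{J(\pi)}M+\sum_if_i(0)=\int c\,d\gamma+\F(\nu).
\]
Write $H(\xi)=\F(\xi)+v\cdot\xi$. If the coordinates of $\xi\in\mathcal P(Y)$ are multiples of $1/M$, then $-\sum_k(w_{ik})_-\le\sum_{k\le M\xi_i}w_{ik}$ for each $i$, and hence
\[
\frac{D(u)}M+\sum_if_i(0)\le\int u\,d\mu+H(\xi).
\]
It is therefore enough to show that for every $\xi^0\in\mathcal P(Y)$ there is such a $\xi$ with $H(\xi)\le H(\xi^0)+\eps/2$.

By \eqref{eq:defs} the oscillation of $v$ is at most $2C$. Up to an additive constant we can thus write $H(\xi)=\sum_i\psi_i(\xi_i)$ on $\mathcal P(Y)$, with $\psi_i$ convex and $|\psi_i|\le2C$. Let $\theta=\eps/(16NC)$ and $\xi^1_i=(1-\theta)\xi^0_i+\theta/N$. By convexity,
\[
H(\xi^1)\le H(\xi^0)+4NC\theta=H(\xi^0)+\eps/4.
\]
Obtain $\xi$ by rounding each coordinate of $\xi^1$ up or down to a multiple of $1/M$, keeping the sum equal to one. Since $1/M\le\theta/(2N)$, the coordinates of $\xi^1$ and $\xi$ lie in $[\frac\theta{2N},1-\frac\theta{2N}]$. On this interval each $\psi_i$ is Lipschitz with constant $8CN/\theta$. So $H(\xi)-H(\xi^1)\le8CN^2/(\theta M)\le\eps/4$.
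\end{proof}

Optimal transport is a special case, by an exact penalty.

\begin{cor}\label{cor:ot}
Theorem~\ref{thm:cong} also holds for a prescribed marginal $\bar\nu$.
\end{cor}

\begin{proof}
Apply the theorem with $f_i(t)=2C(t-\bar\nu_i)_+$, and with $2C$ as the bound on the data. Then move the excess mass $\sum_i(\nu_i-\bar\nu_i)_+$ greedily to the outcomes with a deficit. This takes time linear in $N$ and in the number of entries of $\gamma$, and it costs at most $2C$ per unit of mass. The resulting $\bar\gamma\in\Gamma(\mu,\bar\nu)$ satisfies
\[
\int c\,d\bar\gamma\le\int c\,d\gamma+\sum_if_i(\nu_i)\le\int u\,d\mu+v\cdot\bar\nu+\eps.\qedhere
\]
\end{proof}

\begin{cor}\label{cor:exact}
Let $c$ be an integer-valued cost of type $(s,q)$, with $C\ge1$ an integer, and let $\mu$ be a finite population with $n$ types. The following can be computed in time $(qn+N)^{1+o(1)}\log^{O(1)}(MNC)$.
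\begin{enumerate}[label=\textup{(\alph*)}]
\item An exact minimizer of $J$, if the $\sigma_i(k)$ are integers of absolute value at most $2MC$. It is a pure Nash equilibrium of the game in which a player of type $a$ pays $c_{ai}+\sigma_i(k)$ for being one of $k$ players at $y_i$.
\item An exactly optimal plan from $\mu$ to $\bar\nu$, if the $M\bar\nu_i$ are integers.
\end{enumerate}
\end{cor}

\begin{proof}
Take $\eps=1/M$ in Proposition~\ref{prop:game}. Then $J(\pi)-J^*$ is an integer in $[0,\frac12]$, so it vanishes. When one player moves, $J$ changes by exactly the change in that player's cost, as in Rosenthal's argument \cite{Ro}. This proves (a). For (b), take $\sigma_i(k)=2C\,\mathbf 1_{\{k>M\bar\nu_i\}}$ and move any excess as in the preceding proof. The resulting plan is at least as good as every assignment with $k_i=M\bar\nu_i$ for all $i$. One of these is optimal among all plans, by the integrality of transportation polytopes.
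\end{proof}

For smooth costs no hypothesis on the type is needed.

\begin{cor}\label{cor:smooth}
Let $c$ be as in Lemma~\ref{lem:smooth}, and let $\mu$ be a finite population with $n$ types. For $\F$ as in \eqref{eq:F}, or for a prescribed marginal, an $\eps$-solution can be computed in time $\Oh(n(C/\eps)^{1/r}+N)$. In particular, the time is $(n+N)^{1+o(1)}$ if $c$ is a fixed cost with every derivative $\partial^r_yc$ bounded, and $M$ and $1/\eps$ are polynomial in $n+N$.
\end{cor}

\begin{proof}
Take $\eta=\eps/4$ in Lemma~\ref{lem:smooth}, compute an $\eps/2$-solution for $\tilde c$, and replace $u$ by $u-\eta$. The new pair is feasible for $c$, and the gap increases by at most $2\eta$. The last assertion follows by taking $r$ large.
\end{proof}

\subsection{The semi-discrete problem}
Now let $\mu$ be a continuous distribution from which we can draw independent samples. We assume a quantitative form of the usual requirement that $\mu$ give no mass to indifference sets:
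\begin{equation}\label{eq:H}
\mu\big(\{x:|c(x,y_i)-c(x,y_j)-t|\le\tau\}\big)\le\Lambda\tau\qquad\text{for all }i\ne j,\ t\in\R,\ \tau>0.\tag{H}
\end{equation}
For instance, \eqref{eq:H} holds for the quadratic cost to $N$ distinct points of $\R^d$ whenever $\mu$ has bounded density and bounded support. Only the logarithm of $\Lambda$ will enter the running time. Under \eqref{eq:H} the Laguerre cells overlap in null sets, so their masses sum to one.

The next lemma says that prices which nearly clear a sampled market nearly clear the whole market. Statements of this kind are familiar in economics and learning theory; see \cite{HMRRV}.

\begin{lem}\label{lem:sample}
Assume \eqref{eq:H}, and let $0<\eps\le1$. Let $\mu_n$ be the empirical measure of $n=\lceil\beta_0N\eps^{-2}\log(N/\eps)\rceil$ samples, where $\beta_0$ is a large absolute constant. With probability at least $1-e^{-N}$, the following implication holds for all $\nu\in\mathcal P(Y)$, all $\gamma\in\Gamma(\mu_n,\nu)$ and all pairs $(u,v)$ that are feasible for $\mu_n$:
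\[
\int(c-u-v)\,d\gamma\le\frac{\eps^2}{36\Lambda N^2}\quad\Longrightarrow\quad\sum_{i=1}^N|\mu(\Lag_i(v))-\nu_i|\le\eps.
\]
\end{lem}

\begin{proof}
Let $\tau=\eps/(6\Lambda N^2)$. For $v\in\R^N$ and nonempty $A\subseteq\{1,\dots,N\}$, put
\[
Z(A,v)=\Big\{x:\min_{i\in A}(c(x,y_i)-v_i)\le\min_{j}(c(x,y_j)-v_j)+\tau\Big\}.
\]
The trace of this set on $n$ given points is determined by $A$ and by the signs of at most $nN^2$ affine functions of $v$. A family of $m$ affine functions on $\R^N$ has at most $\sum_{j\le N}2^j\binom mj\le(2m+1)^N$ sign patterns. So there are at most $(6nN^2)^N$ traces. By the Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL},
\[
\mathbb P\Big(\sup_{A,v}|\mu_n(Z(A,v))-\mu(Z(A,v))|>\frac\eps6\Big)\le8(6nN^2)^Ne^{-n(\eps/6)^2/32}.
\]
The right side is at most $e^{-N}$ if $\beta_0$ is large. Suppose that this event does not occur.

By Markov's inequality, $\gamma$ gives mass at most $\eps/6$ to the pairs whose reduced cost exceeds $\tau$. If $x$ is a sample point, $i\in A$, and $(x,y_i)$ has reduced cost at most $\tau$, then feasibility gives $x\in Z(A,v)$. Hence
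\[
\sum_{i\in A}\nu_i\le\mu_n(Z(A,v))+\frac\eps6\le\mu(Z(A,v))+\frac\eps3.
\]
A point of $Z(A,v)$ outside $\bigcup_{i\in A}\Lag_i(v)$ satisfies $|c(x,y_i)-c(x,y_j)-v_i+v_j|\le\tau$ for some $i\ne j$. By \eqref{eq:H}, such points have mass at most $N^2\Lambda\tau=\eps/6$. So $\sum_{i\in A}(\nu_i-\mu(\Lag_i(v)))\le\eps/2$ for every $A$. Both vectors have total mass one, and the conclusion follows.
\end{proof}

\begin{thm}\label{thm:semi}
Let $c$ have type $(s,q)$ and let $\mu$ satisfy \eqref{eq:H}. Let $\F$ be as in \eqref{eq:F}, or a prescribed marginal. Given $0<\eps\le1$ and $\eta>0$, one can compute $\nu\in\mathcal P(Y)$ and $v\in\R^N$ such that, with probability at least $1-e^{-N}$,
\begin{equation}\label{eq:semi}
\sum_{i=1}^N|\mu(\Lag_i(v))-\nu_i|\le\eps,\qquad\F(\nu)+v\cdot\nu\le\F_*(v)+\eta.
\end{equation}
The running time is $(qN/\eps^2)^{1+o(1)}\log^{O(1)}(2+C\Lambda+C/\eta)$.
\end{thm}

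\begin{proof}
Apply Theorem~\ref{thm:cong} or Corollary~\ref{cor:ot} to the measure $\mu_n$ of Lemma~\ref{lem:sample}, with accuracy $\min\{C,\eta,\eps^2/(36\Lambda N^2)\}$. This number bounds both quantities in \eqref{eq:gaps}, and the lemma applies.
\end{proof}

For $\eps=\eta=0$, the inequalities \eqref{eq:semi} are the equilibrium conditions for \eqref{eq:var}. For the entropy they reduce to the system solved numerically in \cite[Section 3.2]{AOP}, and we can also bound the distance to the true equilibrium.

\begin{cor}\label{cor:entropy}
Let $f_i(t)=t\log t$, and let $\nu^*$ be the minimizer of \eqref{eq:var}. Take $\eta=\eps^2/2$ in Theorem~\ref{thm:semi}, and put $\hat\nu_i=e^{-v_i}/\sum_je^{-v_j}$. With probability at least $1-e^{-N}$,
\[
\sum_{i=1}^N|\hat\nu_i-\nu^*_i|\le\sum_{i=1}^N|\mu(\Lag_i(v))-\hat\nu_i|\le2\eps.
\]
\end{cor}

\begin{proof}
Here $\F_*(v)=-\log\sum_je^{-v_j}$, and $\F(\nu)+v\cdot\nu-\F_*(v)$ is the relative entropy of $\nu$ with respect to $\hat\nu$. Pinsker's inequality gives $\sum_i|\nu_i-\hat\nu_i|\le\eps$, which proves the second inequality.

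The function $v\mapsto\int\min_i(c(x,y_i)-v_i)\,d\mu+\F_*(v)$ is differentiable, is invariant under adding constants, and is at most $C-\max_iv_i+\min_iv_i$. So it has a maximizer $v^*$. Normalize $v^*$ and the computed $v$ so that $\sum_ie^{-v_i^*}=\sum_ie^{-v_i}=1$. The first order condition is $\mu(\Lag_i(v^*))=e^{-v^*_i}$. The cells of $v^*$ then give a $0$-solution, and $\nu^*_i=e^{-v_i^*}$ because the minimizer is unique by strict convexity.

Let $A=\{i:v_i>v_i^*\}=\{i:\hat\nu_i<\nu_i^*\}$. If $x\in\Lag_i(v^*)$ with $i\in A$, and $j\notin A$, then
\[
c(x,y_i)-v_i<c(x,y_i)-v_i^*\le c(x,y_j)-v_j^*\le c(x,y_j)-v_j.
\]
Thus $\bigcup_{i\in A}\Lag_i(v^*)\subseteq\bigcup_{i\in A}\Lag_i(v)$, and
\[
\frac12\sum_i|\hat\nu_i-\nu_i^*|=\sum_{i\in A}(\nu_i^*-\hat\nu_i)\le\sum_{i\in A}\big(\mu(\Lag_i(v))-\hat\nu_i\big)\le\frac12\sum_i|\mu(\Lag_i(v))-\hat\nu_i|.\qedhere
\]
\end{proof}

\begin{rem}\label{rem:smoothsemi}
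Lemma~\ref{lem:sample} does not use the type of $c$, so it can be combined with Corollary~\ref{cor:smooth} instead. For a fixed cost with every derivative $\partial_y^rc$ bounded, and with $\Lambda$ and $1/\eta$ polynomial in $N/\eps$, this gives \eqref{eq:semi} in time $(N/\eps^2)^{1+o(1)}$.
\end{rem}

\subsection{Sharpness of the bounds}
For $q=1$, Theorem~\ref{thm:cong} is optimal up to the factors hidden in $\Oh$, since the output has size at least $n+N$. We next show that the appeal to a general flow algorithm cannot be avoided.

\begin{prop}\label{prop:hard}
Every feasible minimum-cost flow problem with $N$ vertices, $n$ arcs and finite integer data reduces in linear time to optimal transport from $n$ points of $\R^4$ to $Y=\{1,\dots,N\}$, with the cost \eqref{eq:quartic}. The coordinates of the points are rational, with numerators and denominators polynomial in $n$, $N$ and the data.
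\end{prop}

\begin{proof}
We combine the classical removal of capacities \cite[Section 2.4]{AMO} with Example~\ref{ex:dense}. We may assume that there are no loops. Let vertex $i$ require net inflow $b_i$. Let the arc $e$, from $i$ to $j$, have capacity $\kappa_e\ge1$ and cost $\ell_e\in[-K,K]$, and put $M=\sum_e\kappa_e$. Represent $e$ by an agent of mass $\kappa_e$ whose cost is, up to an irrelevant additive constant,
\[
P_e(y)=(2KNM+1)(y-i)^2(y-j)^2+\ell_e\,\frac{y-i}{j-i}.
\]
Give the outcome $i$ the mass $b_i+\sum_{e\text{ leaving }i}\kappa_e$, which is nonnegative by feasibility.

The plans that send each $e$ only to its endpoints correspond exactly to the feasible flows, the flow on $e$ being the mass sent to its head. Such a plan has the same cost as its flow, and this is at most $KM$. Every other integral plan costs at least $2KNM+1-KNM>KM$. The optimal plans are convex combinations of integral optimal plans, so they correspond exactly to the optimal flows.
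\end{proof}

\begin{rem}[Number of samples]
No algorithm that sees $\mu$ only through samples achieves \eqref{eq:semi} with $o(N/\eps^2)$ of them, even for $d=1$. Take $\F=0$, $c(x,y)=(x-y)^2$, $y_i=i/N$ and $\eta=\eps/(2N^2)$. Let $\mu$ spread an unknown mass $\xi_i$ uniformly within distance $1/(4N)$ of $y_i$. Then \eqref{eq:H} holds with $\Lambda=2N^2$. By \eqref{eq:semi}, the set $A=\{j:v_j\ge\min_iv_i+1/(2N^2)\}$ has $\nu$-mass at most $\eps$, so its cells have $\mu$-mass at most $2\eps$. An agent near $y_i$ can lie in $\Lag_j(v)$, with $j\ne i$, only if $j\in A$. Hence $\sum_i|\nu_i-\xi_i|\le5\eps$. For small $\eps$, estimating a distribution on $N$ points to this accuracy requires $\Omega(N/\eps^2)$ samples \cite{Ca}.
\end{rem}

\begin{rem}[Smoothness]
The factor $(C/\eps)^{1/r}$ in Corollary~\ref{cor:smooth} is needed by deterministic algorithms that only evaluate $c$. Take $\F=0$, $n$ distinct agents of equal mass, $y_i=i/N$ and $4\le q\le N/2$. Choose $q$ disjoint open intervals of length $1/(2q)$ centred at outcomes. Suppose that an algorithm makes fewer than $nq/4$ evaluations when $c\equiv0$. Then at least half of the agents have two unexamined intervals, one of which receives at most half of that agent's mass. Insert there a smooth well of depth $\beta_rCq^{-r}$, with $\beta_r>0$ small enough to respect the bounds on $c$. The output is unchanged, and it now misses the minimum by at least $\beta_rCq^{-r}/4$. So for small $\eps/C$, accuracy $\eps$ requires $\Omega_r(n\min\{N,(C/\eps)^{1/r}\})$ evaluations.
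\end{rem}

\begin{rem}[Dimension of the outcomes]
Let $Y$ be a cubical grid of $N$ points in $\R^{d_Y}$, listed row by row, and let $c$ be a polynomial of bounded degree in $y$. Taking the rows as blocks, Theorem~\ref{thm:cong} gives the time $\Oh(nN^{1-1/d_Y}+N)$, again for agents of any dimension. An almost-linear bound for arbitrary $Y\subset\R^2$ would have strong consequences. With $\F=0$ and $c(x,y)=((x_1,x_2)\cdot y+x_3)^2$, an exact solution decides whether any of $n$ lines contains one of $n$ points. This is Hopcroft's problem, for which the best bound we know is $O(n^{4/3})$ \cite{CZ}.
\end{rem}

\section{Hedonic pricing problem}\label{sec:hed}

\subsection{Problem statement}
We now have buyers distributed by $\mu_1$ and sellers distributed by $\mu_2$, with costs $c_1$ and $c_2$ bounded in absolute value by $C$. The two costs may differ, and so may the dimensions of the two populations. The problem is
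\begin{equation}\label{eq:hed}
\min_{\nu\in\mathcal P(Y)}\{\W_{c_1}(\mu_1,\nu)+\W_{c_2}(\mu_2,\nu)\}.
\end{equation}
The sequential method of \cite{AOP} applies when both transport problems are nested at the minimizer. We assume this of neither.

\begin{defn}
An \emph{$\eps$-solution} of \eqref{eq:hed} consists of $\nu\in\mathcal P(Y)$, plans $\gamma_j\in\Gamma(\mu_j,\nu)$, and potentials $u^{(1)},u^{(2)},v$ such that $(u^{(1)},v)$ is feasible for $c_1$, $(u^{(2)},-v)$ is feasible for $c_2$, and
\[
\sum_{j=1}^2\int c_j\,d\gamma_j\le\sum_{j=1}^2\int u^{(j)}\,d\mu_j+\eps.
\]
\end{defn}

As before, the sum on the right is a lower bound for the value of the problem.

\subsection{The algorithm and its consequences}
We join the network of the buyers to a reversed copy of the network of the sellers.

\begin{thm}\label{thm:hed}
Let $c_1$ and $c_2$ have type $(s,q)$. Let $\mu_1$ and $\mu_2$ be finite populations with a common denominator $M$ and at most $n\le M$ types each. An $\eps$-solution of \eqref{eq:hed} can be computed deterministically in time $\Oh(qn+N)$. If the costs are integers and $\eps<1/M$, its measure $\nu$ and its plans are exactly optimal.

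If the two costs have the same blocks, and are polynomials of bounded degree in $y$ on each block, the time is $\Oh(qn)$. In this case $v$ is returned as a piecewise polynomial, and $N$ enters only through $L$.
\end{thm}

\begin{proof}
Let $h=\lceil\log_2n\rceil$ and $B=M(2h+1)$, and rescale the costs so that $M\eps=3B$. We index buyers by $a$ and sellers by $b$, and collect their potentials in a single vector $u$. Put
\[
R(a,y,b)=c_1(x_a,y)-u_a+c_2(x_b,y)-u_b,\qquad D(u)=\sum_aM_au_a+\sum_bM_bu_b,
\]
and call $u$ \emph{admissible} if $R\ge0$. A \emph{trade plan} is a family $\pi(a,y,b)\ge0$ whose marginals on buyers and sellers are $(M_a)$ and $(M_b)$. Its cost is
\[
J(\pi)=\sum\pi(a,y,b)\big(c_1(x_a,y)+c_2(x_b,y)\big)=D(u)+\sum\pi(a,y,b)R(a,y,b).
\]
Gluing plans along $Y$ shows that the minimum $J^*$ of $J$ is $M$ times the value of \eqref{eq:hed}. For admissible $u$ we have $D(u)\le J^*$.

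We describe a round, starting from an admissible $u$. Apply Theorem~\ref{thm:net} to each population, obtaining envelopes $E_1,E_2$ and partitions $\I_1,\I_2$. Admissibility means that $E_1+E_2\ge0$. So
\begin{equation}\label{eq:three}
R(a,y,b)=\big(c_1(x_a,y)-u_a-E_1(y)\big)+\big(E_1(y)+E_2(y)\big)+\big(c_2(x_b,y)-u_b-E_2(y)\big)
\end{equation}
is a sum of three nonnegative terms. Reverse all arcs of the second graph. There are at most $|\I_1|+|\I_2|$ pairs $(I,I')\in\I_1\times\I_2$ that intersect. For each of them, find a point $y^*$ minimizing $E_1+E_2$ on $I\cap I'$, and add an arc from $I$ to $I'$ of length $\rho(E_1(y^*)+E_2(y^*))$. We call this arc a \emph{bridge} with label $y^*$. Every path from a buyer to a seller crosses exactly one bridge. By \eqref{eq:three}, \eqref{eq:net} and \eqref{eq:rho}:
\begin{enumerate}[label=(\roman*)]
\item for all $a,y,b$ there is a path from $a$ to $b$ of length at most $R(a,y,b)$, namely the one through the intervals containing $y$;
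\item a path from $a$ to $b$ of length $\ell$ whose bridge has label $y^*$ satisfies $R(a,y^*,b)\le2\ell+2h+1$.
\end{enumerate}

Give all arcs infinite capacity, give the buyers the supplies $M_a$, and give the sellers the demands $M_b$. Apply Lemma~\ref{lem:dual}, normalize $p$ to vanish at some vertex, and put $u'_a=u_a+p_a$ and $u'_b=u_b-p_b$. By \eqref{eq:cs}, $p_a-p_b$ is at most the length of any path from $a$ to $b$, with equality for the paths carrying flow. It follows from (i) that $u'$ is admissible, and from the case of equality that $D(u')-D(u)$ is the cost of the flow. Decompose the flow into paths and read the labels of their bridges. This gives an integral trade plan $\pi$, and (ii) yields
\[
J(\pi)-D(u)\le2\big(D(u')-D(u)\big)+B.
\]

This is \eqref{eq:key}. Start from the admissible vector $u\equiv-\lceil C\rceil$, for which $J^*-D(u)\le4M\lceil C\rceil$. As in the proof of Proposition~\ref{prop:game}, $O(L)$ rounds produce $\pi$ and an admissible $u$ with $J(\pi)-D(u)\le3B=M\eps$, and the potentials have $O_s(L^2)$ bits throughout. The marginals of $\pi/M$, together with $u$ and $v=E_1$, form an $\eps$-solution, since $-E_1\le E_2$.

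Suppose that the original costs are integers. In the original units, $J^*$ is then an integer, being the value of a flow problem with integer data from the buyers through $Y$ to the sellers. As $J(\pi)$ is also an integer, $M\eps<1$ forces $J(\pi)=J^*$.

In a round, all the labels can be found by one pass through $Y$, in time $O(N)$, using Theorem~\ref{thm:net}(c). Everything else takes time $\Oh(qn)$. In the polynomial case $E_1+E_2$ is a known polynomial on $I\cap I'$. Its minimum is attained at an endpoint of one of the monotone pieces found in Example~\ref{ex:poly}, so each label takes time $O(\log N)$.
\end{proof}

Since $N$ enters only through its logarithm, a continuum of qualities is no harder than a finite set.

\begin{cor}
Let $Y=[0,1]$, and let $c_1,c_2$ be polynomials of degree at most $r\ge1$ in $y$, bounded by $C$ on $[0,1]$. For populations as in Theorem~\ref{thm:hed}, a measure $\nu$ and plans $\gamma_j\in\Gamma(\mu_j,\nu)$ of total cost within $\eps$ of the minimum in \eqref{eq:hed} can be computed in time $n^{1+o(1)}\log^{O(1)}(2MC/\eps)$, with constants depending on $r$.
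\end{cor}

\begin{proof}
By Markov's inequality for polynomials, both costs are Lipschitz in $y$ with constant $2r^2C$. Restricting the outcomes to $y_i=i/N$, with $N=\lceil8r^2C/\eps\rceil$, therefore raises the minimum by at most $\eps/2$. Apply the second part of Theorem~\ref{thm:hed} with accuracy $\eps/2$.
\end{proof}

Finally, we solve the semi-discrete market clearing equations of \cite[Section 4.1]{AOP} without hedonic nestedness. Write $\Lag^j_i$ for the cells defined by $c_j$.

\begin{cor}\label{cor:hedsemi}
Let $c_1,c_2$ have type $(s,q)$, and let both $(c_1,\mu_1)$ and $(c_2,\mu_2)$ satisfy \eqref{eq:H}. For $0<\eps\le1$ one can compute from samples, in time $(qN/\eps^2)^{1+o(1)}\log^{O(1)}(2+C\Lambda)$, a vector $v$ such that, with probability at least $1-2e^{-N}$,
\[
\sum_{i=1}^N\big|\mu_1(\Lag^1_i(v))-\mu_2(\Lag^2_i(-v))\big|\le\eps.
\]
\end{cor}

\begin{proof}
Sample both populations as in Lemma~\ref{lem:sample}, with $\eps/2$ in place of $\eps$. Compute an $\eta$-solution of the sampled problem with $\eta=\min\{C,\eps^2/(144\Lambda N^2)\}$. The nonnegative integrals $\int(c_1-u^{(1)}-v)\,d\gamma_1$ and $\int(c_2-u^{(2)}+v)\,d\gamma_2$ have sum at most $\eta$. By the lemma, each of the two vectors of cell masses is within $\eps/2$ of the common marginal $\nu$ in the $\ell^1$ norm.
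\end{proof}

\begin{rem}
Applying Lemma~\ref{lem:smooth} to both costs extends the approximation statements of Theorem~\ref{thm:hed} and Corollary~\ref{cor:hedsemi} to smooth costs, exactly as in Corollary~\ref{cor:smooth} and Remark~\ref{rem:smoothsemi}.
\end{rem}

\begin{thebibliography}{99}

\bibitem{AOP} O.~Abdul Halim, D.~Omarov and B.~Pass. Semi-discrete multi-to-one dimensional variational problems. arXiv:2508.09490, 2025.

\bibitem{AP} O.~Abdul Halim and B.~Pass. Multi-to one-dimensional screening and semi-discrete optimal transport. arXiv:2506.21740, 2025.

\bibitem{AFPVX} P.~K. Agarwal, K.~Fox, D.~Panigrahi, K.~R. Varadarajan and A.~Xiao. Faster algorithms for the geometric transportation problem. In \emph{Proc. SoCG}, 2017. arXiv:1903.08263.

\bibitem{AMO} R.~K. Ahuja, T.~L. Magnanti and J.~B. Orlin. \emph{Network Flows: Theory, Algorithms, and Applications}. Prentice Hall, 1993.

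\bibitem{At} M.~J. Atallah. Some dynamic computational geometry problems. \emph{Comput. Math. Appl.}, 11:1171--1181, 1985.

\bibitem{ABGV} G.~Auricchio, F.~Bassetti, S.~Gualandi and M.~Veneroni. Computing Kantorovich--Wasserstein distances on $d$-dimensional histograms using $(d+1)$-partite graphs. In \emph{Proc. NeurIPS}, 2018.

\bibitem{BC} A.~Blanchet and G.~Carlier. Optimal transport and Cournot--Nash equilibria. \emph{Math. Oper. Res.}, 41:125--145, 2016.

\bibitem{BCKLPPSS} J.~van den Brand, L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, S.~Sachdeva and A.~Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In \emph{Proc. FOCS}, 2023. arXiv:2309.16629.

\bibitem{BKR} R.~E. Burkard, B.~Klinz and R.~Rudolf. Perspectives of Monge properties in optimization. \emph{Discrete Appl. Math.}, 70:95--161, 1996.

\bibitem{CCCK} S.~Cabello, S.-W. Cheng, O.~Cheong and C.~Knauer. Geometric matching and bottleneck problems. In \emph{Proc. SoCG}, 2024.

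\bibitem{CNOP} A.~Cances, L.~Nenna, D.~Omarov and B.~Pass. Ordinary differential equations for regularized variational problems involving semi-discrete optimal transport. arXiv:2604.03780, 2026.

\bibitem{Ca} C.~L. Canonne. A short note on learning discrete distributions. arXiv:2002.11457, 2020.

\bibitem{CH} M.~A. Cassini and B.~F. Hamfeldt. Numerical optimal transport from 1D to 2D using a non-local Monge--Amp\`ere equation. arXiv:2307.06820, 2023.

\bibitem{CZ} T.~M. Chan and D.~W. Zheng. Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees. In \emph{Proc. SODA}, 2022.

\bibitem{CKLPPS} L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg and S.~Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In \emph{Proc. FOCS}, 2022.

\bibitem{CMN} P.-A. Chiappori, R.~J. McCann and L.~Nesheim. Hedonic price equilibria, stable matching, and optimal transport: equivalence, topology, and uniqueness. \emph{Econom. Theory}, 42:317--354, 2010.

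\bibitem{CMP} P.-A. Chiappori, R.~J. McCann and B.~Pass. Multi- to one-dimensional optimal transport. \emph{Comm. Pure Appl. Math.}, 70:2405--2444, 2017.

\bibitem{DGL} L.~Devroye, L.~Gy\"orfi and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem{Ek} I.~Ekeland. An optimal matching problem. \emph{ESAIM Control Optim. Calc. Var.}, 11:57--71, 2005.

\bibitem{Ga} H.~N. Gabow. Scaling algorithms for network problems. \emph{J. Comput. System Sci.}, 31:148--168, 1985.

\bibitem{GCPB} A.~Genevay, M.~Cuturi, G.~Peyr\'e and F.~Bach. Stochastic optimization for large-scale optimal transport. In \emph{Proc. NeurIPS}, 2016.

\bibitem{HMRRV} J.~Hsu, J.~Morgenstern, R.~Rogers, A.~Roth and R.~Vohra. Do prices coordinate markets? In \emph{Proc. STOC}, 2016.

\bibitem{HSM} S.~Hundrieser, T.~Staudt and A.~Munk. Empirical optimal transport between different measures adapts to lower complexity. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 60:824--846, 2024.

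\bibitem{KMT} J.~Kitagawa, Q.~M\'erigot and B.~Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. \emph{J. Eur. Math. Soc.}, 21:2603--2651, 2019.

\bibitem{KS} P.~N. Klein and S.~Subramanian. A randomized parallel algorithm for single-source shortest paths. \emph{J. Algorithms}, 25:205--220, 1997.

\bibitem{MP} R.~J. McCann and B.~Pass. Optimal transportation between unequal dimensions. \emph{Arch. Ration. Mech. Anal.}, 238:1475--1520, 2020.

\bibitem{NP} L.~Nenna and B.~Pass. Variational problems involving unequal dimensional optimal transport. \emph{J. Math. Pures Appl.}, 139:83--108, 2020.

\bibitem{Ro} R.~W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. \emph{Internat. J. Game Theory}, 2:65--67, 1973.

\bibitem{SA} R.~Sharathkumar and P.~K. Agarwal. Algorithms for the transportation problem in geometric settings. In \emph{Proc. SODA}, 2012.

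\bibitem{ShA} M.~Sharir and P.~K. Agarwal. \emph{Davenport--Schinzel Sequences and Their Geometric Applications}. Cambridge University Press, 1995.

\bibitem{Sz} E.~Szemer\'edi. On a problem of Davenport and Schinzel. \emph{Acta Arith.}, 25:213--224, 1974.

\bibitem{Zu} G.~Zuzic. A simple boosting framework for transshipment. In \emph{Proc. ESA}, 2023.

\end{thebibliography}

\appendix
\section{Algorithm pseudocodes}

In both algorithms the costs have been rescaled as in the corresponding proof, and $T=O(L)$ is the number of rounds found there. Any exact solver that returns integral minimum-cost flows may be used. The choice affects only the running time.

\begin{algorithm}[H]
\caption{Congestion and optimal transport (Proposition~\ref{prop:game})}
\begin{algorithmic}
\Require types $x_a$, masses $M_a$, cost $c$, marginal congestion costs $\sigma_i$
\State $u\gets0$
\For{$t\gets0$ to $T$}
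  \State build the network and the envelope $v$ of the functions $c(x_a,\cdot)-u_a$ \Comment{Theorem~\ref{thm:net}}
  \State join each $y_i$ to the sink $z$, with one arc for each value of $\rho(\sigma_i(k)+v_i)$
  \State $(\phi,p)\gets$ optimal flow and potential, with $p_z=0$ \Comment{Lemma~\ref{lem:dual}}
  \State $u_a\gets u_a+p_a$ for all $a$
\EndFor
\State \Return the paths of $\phi$, the vector $u$, and its envelope $v$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Hedonic pricing (Theorem~\ref{thm:hed})}
\begin{algorithmic}
\Require buyers $(x_a,M_a)$, sellers $(x_b,M_b)$, costs $c_1,c_2$
\State $u\gets-\lceil C\rceil$
\For{$t\gets0$ to $T$}
  \State build the networks and the envelopes $E_1,E_2$ of both populations \Comment{Theorem~\ref{thm:net}}
  \State reverse the network of the sellers
  \State join intersecting intervals $I,I'$ by a bridge of length $\rho(\min_{I\cap I'}(E_1+E_2))$
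  \State $(\phi,p)\gets$ optimal flow and potential \Comment{Lemma~\ref{lem:dual}}
  \State $u_a\gets u_a+p_a$ for all buyers, $u_b\gets u_b-p_b$ for all sellers
\EndFor
\State \Return the labelled paths of $\phi$, the vector $u$, and its envelope $v=E_1$
\end{algorithmic}
\end{algorithm}

\end{document}
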